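# A Short Completeness Proof for Subsumption in the CLASSIC Description Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Borgida and Patel-Schneider that the polynomial-time subsumption algorithm of CLASSIC is sound and complete, under their semantics in which individuals denote disjoint sets. The original proof assembles a counter-model for each way in which the algorithm can answer "no". We define a single world, whose elements are the ways of making the choices that a canonical description graph leaves open, and read completeness off it by one induction. For Basic CLASSIC the algorithm verified is the published one. With individuals, the published rules fail on five small examples, and we prove the theorem after making the five corresponding corrections.

## 1. Introduction to the Problem

A description logic builds *descriptions* of classes of objects from concept names, binary relations (*roles*) and functions (*attributes*). In CLASSIC, for instance,

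$$\mathsf{ORCHESTRA}\ \sqcap\ {\geq}40\,\mathsf{players}\ \sqcap\ \forall\mathsf{conductor}{:}\mathsf{VIOLINIST}\ \sqcap\ (\mathsf{conductor}=\mathsf{founder}\circ\mathsf{teacher})$$

describes large orchestras whose conductor is a violinist and is the founder's teacher. Every such object also satisfies $\forall\mathsf{founder}{:}\forall\mathsf{teacher}{:}\mathsf{VIOLINIST}$, which is therefore said to *subsume* the first description.

Borgida and Patel-Schneider (1994), whom we cite as BP, decide whether $D$ subsumes $C$ by turning $C$ into a graph, normalizing the graph, and checking $D$ against the result. Their main theorem is that this procedure is sound, complete and polynomial.

### 1.1 On Proving the Algorithm Complete

Completeness is the hard part, because a description has no "typical" member that refutes all of its non-subsumers. An orchestra has either at most 40 players or at least 41, yet the description above implies neither. BP therefore build a family of worlds for each graph, by merging worlds, adding elements and redirecting attributes. They then show, for each way in which the check can fail, how to steer this construction towards a counterexample. Absent edges need cases of their own, equality needs four cases, and the argument is revisited when individuals are added.

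Our proof rests on three observations.

- Normalization makes the constraints on a role *tight*: its bounds are attained, every permitted filler can be used, and every filler that is not required can be avoided.
- The choices that remain at different nodes and edges are *independent*. The systems of choices can thus serve as the elements of one world, which never has to be merged or modified.
- Absent edges can be filled in *beforehand* without changing any answer.

Individuals then need no separate treatment, since they are the things being chosen.

### 1.2 Outline

Sections 2.1–2.4 restate the algorithm and check that its first two phases preserve meaning. The new argument is in Section 2.5, and Section 2.6 bounds the running time. No result of BP is assumed. Section 3 verifies that our algorithm is the published one for Basic CLASSIC, and lists the corrections needed for individuals. Section 4 adds primitive concepts in the classic realm and test concepts, assuming that host tests have known outcomes on the host values mentioned.

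## 2. CLASSIC with Individuals

The definitions are those of BP. An *individual* is either a *classic name*, of which there are infinitely many, or a *host value*, that is, a member of a fixed set $\Delta_H$.

The *host sorts* are HOST-THING, which denotes $\Delta_H$, and types such as INTEGER, which denote fixed subsets of it. Host sorts are infinite (an empty type is a synonym for NOTHING). Any two are disjoint or nested, a proper subsort omits infinitely many values of the larger sort, and the predefined hierarchy is inclusion. A *sort* is a host sort or CLASSIC-THING.

The *concept names* are THING, NOTHING, the sorts and the *atomic concepts*. Pairs of atomic concepts may be declared disjoint. Since a subsumption question mentions finitely many sorts, roles and attributes, we take these to be finite in number.

Descriptions are concept names or have one of the forms

$$C\sqcap D,\quad \forall R{:}C,\quad \forall A{:}C,\quad {\geq}k\,R,\quad {\leq}k\,R,\quad u=v,\quad R:I,\quad \{I_1\ldots I_k\}.$$

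Here $R$ is a role, $A$ is an attribute, $u$ and $v$ are non-empty chains of attributes, the $I$'s are individuals, and $k\geq1$ in ${\geq}k\,R$. The description $A:I$ abbreviates $\forall A{:}\{I\}$. *Basic CLASSIC* is the language without individuals and disjointness declarations.

**Definition 1** A *world* $\mathcal I$ has a domain $\Delta$ that is the disjoint union of $\Delta_H$ and a *classic realm* $\Delta_C$. Atomic concepts denote subsets of $\Delta_C$, disjoint where so declared. Roles denote subsets of $\Delta_C\times\Delta$, and attributes denote total functions $\Delta_C\to\Delta$. Classic names denote pairwise disjoint non-empty subsets of $\Delta_C$, and a host value $h$ denotes $\{h\}$.

THING, NOTHING and CLASSIC-THING denote $\Delta$, $\emptyset$ and $\Delta_C$. Conjunction is intersection, and $\{I_1\ldots I_k\}$ denotes $\bigcup_j I_j^{\mathcal I}$. The other descriptions denote the set of $d\in\Delta_C$ such that:

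- for $\forall R{:}C$ and $\forall A{:}C$, every filler of $d$ for $R$ or $A$ is in $C^{\mathcal I}$;
- for $R:I$, some $R$-filler of $d$ is in $I^{\mathcal I}$;
- for ${\geq}k\,R$ and ${\leq}k\,R$, $d$ has at least or at most $k$ $R$-fillers, where fillers belonging to the same individual count once;
- for $u=v$, both chains have a value at $d$, and the values are equal.

$D$ *subsumes* $C$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ in every world.

An element that belongs to no individual can be given a new classic name of its own. This changes no extension, and unused names will have no effect on the algorithm. So we may assume that every element $d$ belongs to exactly one individual, called the *name* of $d$. Number restrictions then count names.

For a concept name $E$, let $\mathrm{ind}(E)$ be the set of names that its members can have. This is all individuals for THING, none for NOTHING, the values of $E$ for a host sort, and all classic names otherwise. Unless $E$ is atomic, an element belongs to $E$ exactly when its name is in $\mathrm{ind}(E)$.

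### 2.1 Description Graphs as Constraints

**Definition 2** A *description graph* has finitely many nodes, one of which is the *root*, and finitely many *a-edges* between them, labelled by attributes. Each node has a finite set of concept names (its *atoms*), a *dom*, and finitely many *r-edges*. A dom is a finite set of individuals or the *universal* set of all individuals. An r-edge $\langle R,m,M,H,F\rangle$ consists of a role, bounds $m\in\mathbb N$ and $M\in\mathbb N\cup\{\infty\}$, a recursively nested graph $H$, and a finite set $F$ of individuals.

A node is *classic* if CLASSIC-THING is one of its atoms. Only classic nodes may have outgoing edges.

**Definition 3** A *solution* of $G$ in $\mathcal I$ is a map $\Upsilon$ from the nodes of $G$ to $\Delta$ such that, for each node $n$:

1. $\Upsilon(n)$ belongs to every atom of $n$, and its name is in $\mathrm{dom}(n)$;
2. $A^{\mathcal I}(\Upsilon(n))=\Upsilon(n')$ for each $A$-edge from $n$ to $n'$;
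3. for each r-edge $\langle R,m,M,H,F\rangle$ of $n$, the $R$-fillers of $\Upsilon(n)$ lie in $H^{\mathcal I}$, and the set $S$ of their names satisfies $F\subseteq S$ and $m\leq|S|\leq M$.

The *extension* $G^{\mathcal I}$ is the set of values that solutions take at the root.

The *candidates* of a node $n$ are the members of

$$V(n)=\mathrm{dom}(n)\cap\bigcap\{\mathrm{ind}(E): E\text{ is an atom of }n\}.$$

If the dom is universal, then $V(n)$ is empty or infinite. For $e=\langle R,m,M,H,F\rangle$, let $V(e)$ be the set of candidates of the root of $H$. Call a set $S$ *admissible* for $e$ if

$$F\subseteq S\subseteq V(e)\qquad\text{and}\qquad m\leq|S|\leq M.$$

Definition 3 gives at once:

> (∗) In a solution, the name of $\Upsilon(n)$ lies in $V(n)$, and for each r-edge of $n$ the names of the corresponding fillers form an admissible set.

### 2.2 From Descriptions to Graphs

To build the graph $G_C$, create a root and *post* $C$ there. A new node has no atoms, no edges and the universal dom. Posting at $n$ acts as follows, and any node that receives an outgoing edge also receives the atom CLASSIC-THING.

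| Description | Action |
|---|---|
| concept name | add it to the atoms of $n$ |
| $\{I_1\ldots I_k\}$ | intersect $\mathrm{dom}(n)$ with this set |
| $C\sqcap D$ | post $C$ and $D$ at $n$ |
| ${\geq}k\,R$ | add the r-edge $\langle R,k,\infty,G_{\mathsf{THING}},\emptyset\rangle$ |
| ${\leq}k\,R$ | add the r-edge $\langle R,0,k,G_{\mathsf{THING}},\emptyset\rangle$ |
| $R:I$ | add the r-edge $\langle R,0,\infty,G_{\mathsf{THING}},\{I\}\rangle$ |
| $\forall R{:}C$ | add the r-edge $\langle R,0,\infty,G_C,\emptyset\rangle$ |
| $\forall A{:}C$ | add an $A$-edge to a new node, and post $C$ there |
| $u=v$ | add two paths labelled $u$ and $v$, through separate new nodes, to a common new end node |

**Lemma 1** *$G_C^{\mathcal I}=C^{\mathcal I}$ in every world.*

**Proof:** By induction on $C$, the constraints added by posting $C$ at $n$ can be met by some choice of values for the new nodes iff $\Upsilon(n)\in C^{\mathcal I}$. For a conjunction this holds because the conjuncts share no new node. Every other row transcribes a clause of Definition 1. ∎

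### 2.3 Canonical Graphs

Write $\bot$ for $G_{\mathsf{NOTHING}}$. To *merge* two nodes is to identify them, pooling their atoms and edges and intersecting their doms.

The following steps apply to a graph $G$ and to every graph nested in it. In them, $n$ is a node of $G$ and $e=\langle R,m,M,H,F\rangle$ is an r-edge of such a node.

- **N1.** If $V(n)=\emptyset$, or two atoms of $n$ are declared disjoint, replace $G$ by $\bot$.
- **N2.** If $V(n)\neq\emptyset$, add to the atoms of $n$ each sort $E$ with $V(n)\subseteq\mathrm{ind}(E)$, and replace $\mathrm{dom}(n)$, if finite, by $V(n)$.
- **N3.** If two a-edges of $n$ have the same attribute, merge their targets and drop one edge. If two r-edges of $n$ have the same role, replace them by one edge with the larger $m$, the smaller $M$, the union of the $F$'s, and the graph obtained from the two $H$'s by merging their roots.
- **N4.** If $m>M$ or $F\not\subseteq V(e)$, replace $G$ by $\bot$.
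- **N5.** Replace $m$ by $\max(m,|F|)$ and $M$ by $\min(M,|V(e)|)$.
- **N6.** If $m\geq|V(e)|$, add the members of $V(e)$ to $F$.
- **N7.** If $M=|F|$ and $V(e)\not\subseteq F$, intersect the dom of the root of $H$ with $F$.

A graph is *canonical* if no step changes it. Section 2.6 shows that every order of application reaches a canonical graph.

**Lemma 2** *Each step preserves the extension of the graph.*

**Proof:** Nested graphs matter only through their extensions, so it suffices to consider a step applied to $G$ itself.

In N3, every solution gives the two targets the same value, so they may be identified. A solution of two graphs merged at their roots is a pair of solutions that agree there, so the merged graph denotes the intersection. The new r-edge therefore says exactly what the two old ones said.

The other steps can only strengthen the constraints, and by (∗) they lose no solution. In N1 and N4 there is no solution. In N2 the name of $\Upsilon(n)$ is in $V(n)$. Finally, an admissible set $S$ has $|F|\leq|S|\leq|V(e)|$, equals $V(e)$ under the condition of N6, and equals $F$ under that of N7. ∎

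### 2.4 The Subsumption Test

**Algorithm 1** For a canonical graph $G$, $\text{subsumes?}(D,G)$ is true iff $G=\bot$ or the root of $G$ accepts $D$. A node $n$ *accepts* $D$ iff one of the following holds.

- **T1.** $D$ is THING or an atom of $n$.
- **T2.** $D$ is $\{I_1\ldots I_k\}$, and this set includes $\mathrm{dom}(n)$.
- **T3.** $D$ is a conjunction, and $n$ accepts both conjuncts.
- **T4.** $D$ is ${\geq}k\,R$, ${\leq}k\,R$, $R:I$ or $\forall R{:}C$, and $n$ has an r-edge $\langle R,m,M,H,F\rangle$ with, respectively, $m\geq k$, $M\leq k$, $I\in F$ or $\text{subsumes?}(C,H)$.
- **T5.** $D$ is $\forall A{:}C$, and an $A$-edge leads from $n$ to a node that accepts $C$.
- **T6.** $D$ is $u=v$, and these paths lead from $n$ to nodes $p$ and $q$ such that either $p=q$ or $\mathrm{dom}(p)=\mathrm{dom}(q)=\{h\}$ for a host value $h$.
- **T7.** $D$ is $\forall R{:}C$ or $\forall A{:}C$, $n$ is classic, and $\text{subsumes?}(C,G_{\mathsf{THING}})$.
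- **T8.** $D$ is $u\circ A=v\circ A$, and the possibly empty paths $u$ and $v$ lead from $n$ to the same classic node.

### 2.5 Correctness of the Test

We first dispose of absent edges. Call a canonical graph *full* if each classic node, at every depth, has an edge for every role and every attribute.

**Lemma 3** *Every canonical graph can be made full without changing its extension or any answer of Algorithm 1.*

**Proof:** At each classic node, add $\langle R,0,\infty,G_{\mathsf{THING}},\emptyset\rangle$ for each missing role $R$. For each missing attribute, add an edge to a new node whose only atom is THING. The new nodes are not classic, no step becomes applicable, and the added constraints can always be met.

Answers are compared by induction on $D$. Acceptance is clearly not lost. A new edge can help a test succeed in only two ways. It may be used for a $\forall$-restriction in T4 or T5, in which case T7 held before. Or both paths in T6 may end at the same new node. That node has a single incoming edge, so T8 held before. ∎

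Next we record what normalization achieves.

**Lemma 4** *Let $e=\langle R,m,M,H,F\rangle$ be an r-edge of a canonical graph. Every integer $k$ with $m\leq k\leq M$ is the size of an admissible set, and $m$ is such an integer. The finite admissible sets have union $V(e)$ and intersection $F$.*

**Proof:** By N4 and N5, $F\subseteq V(e)$ and $|F|\leq m\leq M\leq|V(e)|$. This gives the claim about sizes. Now let $I\in V(e)\setminus F$. By N6, $m<|V(e)|$, so $F$ extends to an admissible set of size $m$ that avoids $I$. By N7, $|F|<M$, so $F\cup\{I\}$ extends to an admissible set of size $\max(m,|F|+1)$. ∎

We can now define the world.

**Definition 4** Let $G\neq\bot$ be full. A *sample* $\sigma$ of $G$ chooses

- for each node $n$ of $G$, a candidate $\sigma(n)\in V(n)$;
- for each r-edge $\langle R,m,M,H,F\rangle$ of such a node, a finite admissible set $S$ and, for each $I\in S$, a sample of $H$ that chooses $I$ at the root.

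The choices at different nodes and edges are independent. Any choice of candidates and finite admissible sets extends to a sample, by induction on nesting. Indeed, N1 and Lemma 4 show that there is always something to choose, and $H\neq\bot$ whenever $S\neq\emptyset$.

Let $[\sigma,n]$ be $\sigma(n)$ if this is a host value, and the triple $(G,\sigma,n)$ otherwise.

**Definition 5** The classic realm of the world $\mathcal W$ consists of all these triples, for all full graphs $G\neq\bot$ (with nodes drawn from a fixed infinite set). The triple $(G,\sigma,n)$ belongs to the individual $\sigma(n)$ and to just those atomic concepts that are atoms of $n$.

If $n$ is classic, the $A$-filler of the triple is $[\sigma,n']$, where $n'$ is the target of the $A$-edge of $n$. Its $R$-fillers are the elements $[\tau,\mathrm{root}(H)]$, where $\tau$ runs over the samples that $\sigma$ chooses for the r-edge $\langle R,m,M,H,F\rangle$ of $n$. If $n$ is not classic, the triple has no role fillers and is its own filler for every attribute.

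This is a world: N1 secures the declared disjointness, and the samples of $G_{\mathsf{THING}}$ give each classic name a member. The name of $[\sigma,n]$ is always $\sigma(n)$.

**Lemma 5** *Let $G\neq\bot$ be full.*

1. *For each sample $\sigma$, the map $n\mapsto[\sigma,n]$ is a solution of $G$ in $\mathcal W$.*
2. *If $[\sigma,n]\in D^{\mathcal W}$ for every sample $\sigma$, then $n$ accepts $D$.*

**Proof:** For part 1, clause 1 of Definition 3 follows from $\sigma(n)\in V(n)$ and the interpretation of atomic concepts. Clause 2 is the definition of attributes in $\mathcal W$. In clause 3, the names of the fillers form the chosen admissible set, and the fillers lie in $H^{\mathcal W}$ by induction on nesting.

Part 2 is proved by induction on $D$, for all $G$ and $n$ at once. Note that a finite $V(n)$ equals $\mathrm{dom}(n)$: it is non-empty, so the dom is finite and N2 applies.

- THING and conjunctions are immediate. Since samples exist, $D$ is not NOTHING, and an atomic $D$ must be an atom of $n$.

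- Let $D$ be a sort or a set. Since $\sigma(n)$ ranges over all of $V(n)$, the latter is included in $\mathrm{ind}(D)$ or in the set. In the first case $D$ is an atom by N2. In the second case T2 holds.

In the remaining cases $D^{\mathcal W}\subseteq\Delta_C$. By the case of sorts, $n$ is then classic, and so it has all its edges. Let $e=\langle R,m,M,H,F\rangle$ be its edge for $R$.

- Let $D$ be ${\geq}k\,R$, ${\leq}k\,R$ or $R:I$. The set of names of the $R$-fillers of $[\sigma,n]$ ranges over all finite admissible sets. Lemma 4 gives $m\geq k$, $M\leq k$ or $I\in F$, respectively.

- Let $D$ be $\forall R{:}C$. If $H=\bot$, T4 holds. Otherwise let $\tau$ be any sample of $H$. By Lemma 4 its choice at the root lies in a finite admissible set, so some $\sigma$ chooses $\tau$ for $e$. Hence $[\tau,\mathrm{root}(H)]\in C^{\mathcal W}$. By induction, the root of $H$ accepts $C$.

- Let $D$ be $\forall A{:}C$, and let $n'$ be the target of the $A$-edge. Every $[\sigma,n']$ is in $C^{\mathcal W}$, so $n'$ accepts $C$ by induction.

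- Let $D$ be $u=v$. If a proper prefix of $u$ or $v$ leads from $n$ to a node $n'$, then every $[\sigma,n']$ is in $\Delta_C$, because the whole chain has a value. So $n'$ is classic and the path continues. Thus $u$ and $v$ lead to nodes $p$ and $q$, and $[\sigma,p]=[\sigma,q]$ for all $\sigma$. If $p\neq q$, this forces the independent choices $\sigma(p)$ and $\sigma(q)$ to be the same host value in every sample. Then $V(p)=V(q)=\{h\}$ for a host value $h$. Either way T6 holds. ∎

**Theorem 1** *For a canonical graph $G$ and a description $D$, the following are equivalent:*

- *(a) $\text{subsumes?}(D,G)$ is true;*
- *(b) $G^{\mathcal I}\subseteq D^{\mathcal I}$ in every world $\mathcal I$;*
- *(c) $G^{\mathcal W}\subseteq D^{\mathcal W}$.*

*In particular, if $G$ is a canonical form of $G_C$, then $\text{subsumes?}(D,G)$ is true iff $D$ subsumes $C$.*

**Proof:** All three hold for $G=\bot$, so let $G\neq\bot$.

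For (a)⇒(b), we show by induction on $D$ that if $n$ accepts $D$, then $\Upsilon(n)\in D^{\mathcal I}$ for every solution $\Upsilon$. For T1–T5 this is read off Definition 3 and the induction hypothesis. In T6 the chains have the values $\Upsilon(p)$ and $\Upsilon(q)$, which are equal because $p=q$ or because both are $h$. In T7 the induction hypothesis gives $C^{\mathcal I}=\Delta$. In T8 the two prefixes have the same value in $\Delta_C$, where $A$ is defined.

The implication (b)⇒(c) is trivial.

For (c)⇒(a), Lemma 3 lets us assume that $G$ is full. By the first part of Lemma 5, every $[\sigma,\mathrm{root}(G)]$ lies in $G^{\mathcal W}$, and hence in $D^{\mathcal W}$. By the second part, the root accepts $D$.

The last assertion follows from Lemmas 1 and 2. ∎

### 2.6 The Cost of the Algorithm

We regard the host sorts as fixed, and charge unit cost for operations on names, numbers and host values. As in BP, descriptions are measured with any abbreviations expanded.

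**Theorem 2** *Let $C$ have size $s$. Translating $C$, normalizing $G_C$ in any order, and testing $D$ take polynomial time. For Basic CLASSIC, the canonical graph can be found in time $O(s^2)$ and the test run in time $O(|D|\log s)$.*

**Proof:** Posting yields a graph of size $O(s)$, and no step creates a node or an edge. N3 removes an edge. N1 and N4 lower the number of graphs other than $\bot$, counted at all depths, which no step raises. So these three steps change the graph $O(s)$ times.

Between two such changes, atoms, $F$ and $m$ only grow, while doms and $M$ only shrink. Their new values involve only sorts, individuals occurring in $C$, and integers up to $s$. Each of the $O(s)$ fields therefore changes $O(s)$ times in such an interval. Each step takes polynomial time, since $V(n)$ is a subset of a finite dom or has the form $\mathrm{ind}(E)$.

For Basic CLASSIC, number the names and exhaust N3 first. Each of its $O(s)$ applications can be found and performed in one linear scan, and no other step enables it again. One pass from the innermost graphs outwards then completes the other steps.

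In the test, $G_{\mathsf{THING}}$ accepts only conjunctions of THING, which every node accepts. So T7 is needed only when the edge is absent. Each subterm of $D$ is then examined at no more than one node, at the cost of a bounded number of lookups in sorted lists per symbol. ∎

## 3. Individuals and the Published Rules

For Basic CLASSIC we have only regrouped the algorithm of BP. Posting builds their graph, apart from inert THING atoms. All doms are universal and all sets $F$ are empty, so:

- N1 and N2 are their steps 1–3, where a node with the atom NOTHING counts as marked incoherent;
- N3 is steps 7 and 8, N4 is step 4, and N5 is step 5;
- N6 does nothing, and N7 followed by N1 is step 6.

The same inferences are made, and the same graphs are canonical. Algorithm 1 lists their twelve conditions, except for the recursive half of condition 2, which accepts $D$ if $G_{\mathsf{THING}}$ does. Such a $D$ is a conjunction of THINGs and is already accepted by T1 and T3. Theorems 1 and 2 thus give their result for Basic CLASSIC unchanged.

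With individuals, their steps 9 and 10 fall under N1 and N2, and their steps 15–19 under N4–N7. Here, however, the theorem is false for the rules exactly as printed. We have made five corrections, each called for by an example. Below, $I$ and $J$ are distinct classic names.

1. Their translation of $R:I$ restricts all $R$-fillers to the realm of $I$. It therefore wrongly makes $\forall R{:}\text{CLASSIC-THING}$ subsume $R:I$. We use $G_{\mathsf{THING}}$ as the nested graph.

2. INTEGER subsumes $\{1\ 2\}$, but no published step derives an atom from a dom. N2 does so.

3. The description $(R:1)\sqcap\forall R{:}\text{STRING}$ is empty, but step 15 compares fillers only with the dom, which is universal here. N4 compares them with $V(e)$.

4. The equality $A=B$ subsumes $(A:1)\sqcap(B:1)$, because a host value denotes a single element. The two paths end at different nodes, so the published test misses this. The second alternative of T6 covers it.

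5. BP record $A:I$ as a filler on an a-edge, and step 12 copies it to the dom of the target only if that dom is universal. If the edges of $(A:I)\sqcap\forall A{:}\{I\ J\}$ are merged first, the subsumer $\forall A{:}\{I\}$ is missed. Reading $A:I$ as $\forall A{:}\{I\}$ amounts to applying step 12 first. It makes steps 11–14 and condition 14 unnecessary.

None of these corrections alters the semantics.

## 4. The Remaining Constructors

Disjointness declarations have been allowed throughout. Two constructors of CLASSIC 1 are left.

A *primitive concept* denotes an arbitrary subset of a classic description $D$. Primitives with the same tag and equivalent descriptions denote the same subset. We follow BP in replacing a primitive by $E\sqcap D$, which ranges over exactly those subsets when $E$ is a new atomic concept. Working from the inside out, quadratically many calls to the algorithm determine which primitives must share their $E$.

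A *test concept* names an opaque procedure. A test on classic objects is, by definition, interpreted as an atomic concept.

BP mention tests on host values in a footnote and give them no separate semantics. Their step 10 presupposes that one knows whether a listed host value belongs to an atom. We therefore let a host test denote any subset of $\Delta_H$ that has a prescribed intersection with the finite set $K$ of host values occurring in $C$ and $D$. We make no claim for a semantics in which the outcomes on $K$ are unknown.

The host sorts cut $\Delta_H$ into finitely many cells. Fix extensions for the tests, as prescribed on $K$, so that every combination of outcomes occurs infinitely often in each infinite cell. Now run the algorithm with the tests as further sorts. Intersections of sorts are still empty or infinite, which is all that Theorem 1 requires of them. So every negative answer has a counterexample.

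Positive answers hold for all permitted extensions, because no step exploits the ones we fixed. The host values in finite doms and in the sets $F$ lie in $K$. At a node with universal dom, replacing each test by HOST-THING affects neither whether $V(n)$ is empty nor which of the original sorts include it. Moreover, a non-empty $V(n)$ at such a node is infinite and is included in no test that is not already an atom. These facts also let the steps be carried out in polynomial time without constructing the extensions.

## 5. Summary and Related Work

The language, the semantics, description graphs and the algorithm are due to BP, whose graphs generalize the $\psi$-terms of Aït-Kaci (1984). Lemmas 1 and 2 are their preservation arguments in compressed form, and a sample records the kind of choices that they make when building a "graphical world". What differs here is the completeness argument. It performs no operations on worlds, and so it needs no claim that such operations preserve extensions. All its counting is done in Lemma 4, and its induction treats each constructor once, individuals included. It also shows a little more: for a given vocabulary, the one world $\mathcal W$ refutes every false subsumption.

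The closest later treatment that we know is that of Küsters and Borgida (2001). They adapt the algorithm to partial attributes, in a language without individuals or host values, and stay close to BP so as to reuse the proofs. They also fill in missing attribute edges when studying least common subsumers for total attributes, and Lemma 3 is a finite variant of that device. Borgida (1999) describes the ideal of a normal form in which each constructor is compared only with its own kind, which is close to what full graphs provide. Ventos (1996) treats a relative of CLASSIC through an intensional semantics, in which concepts denote normal forms.

Using one world made of syntactic objects is the familiar canonical-model method. For path equalities it appears in the graph algebras of Smolka (1992) and of Aït-Kaci and Podelski (1993), whose elements are rooted graphs. With number restrictions and sets of individuals, a graph can no longer stand for a single typical element. Lemma 5 shows that the collection of its samples serves instead.
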